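# Private Sampling from Mixtures Is as Hard as Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A private sampler receives $n$ independent records from an unknown distribution $P$ and must release, under differential privacy, one record distributed approximately as $P$. Raskhodnikova, Sivakumar, Smith, and Swanberg found that this can take quadratically fewer records than learning $P$. We show that the saving disappears once mixtures are allowed. For every class of bounded $\chi^2$ radius, a private sampler for mixtures of three of its members yields a private learner for the class. At constant accuracy, the learner needs only a logarithmic factor more records. It follows that metric entropy determines the complexity of private sampling for every convex class of bounded densities. For constant $\varepsilon$, we also obtain nearly tight bounds for mixtures of $k$ Gaussians ($\tilde\Theta(kd^2)$ records) and of $k$ bounded-bias product distributions ($\tilde\Theta(kd)$ records). The main tool is a dimension-free simulation theorem: near a reference distribution, the output of any private algorithm on $n$ records can be reproduced from $O(n\log n)$ observations of the density in Gaussian white noise.

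## 1 Introduction

Many uses of synthetic data call for only a few realistic records. It is natural to hope that a few records can be generated privately from a dataset too small to fit a model. Raskhodnikova, Sivakumar, Smith, and Swanberg [RSSS21] made this question precise. For a randomized algorithm $\mathcal A$ on $\mathcal U^n$, write $Q_{\mathcal A,P}$ for the distribution of $\mathcal A(\mathbf X)$ when $\mathbf X\sim P^{\otimes n}$.

**Definition 1.1** (Sampling and learning [AGSV20, RSSS21]). A sampler $\mathcal A:\mathcal U^n\to\mathcal U$ is *$\alpha$-accurate* on a class $\mathcal C$ if $d_{TV}(Q_{\mathcal A,P},P)\le\alpha$ for all $P\in\mathcal C$. An algorithm *learns $\mathcal C$ to within error $\alpha$* if, for all $P\in\mathcal C$, with probability at least $1-\alpha$ it describes a distribution within total variation distance $\alpha$ of $P$.

**Definition 1.2** (Differential privacy [DMNS06, DKMMN06]). An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-DP* if $\Pr[\mathcal A(\mathbf x)\in Y]\le e^\varepsilon\Pr[\mathcal A(\mathbf x')\in Y]+\delta$ for all events $Y$ and all datasets $\mathbf x,\mathbf x'$ that differ in one record.

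The classes in [RSSS21] behave in two ways. For constant $\alpha$ and $\varepsilon$, sampling from distributions on $[k]$ takes $\Theta(k)$ records, the same as learning. Sampling from products of $d$ Bernoulli distributions with bounded bias takes $\tilde\Theta(\sqrt d)$ records, while learning takes $\Theta(d)$. Gaussians also enjoy a quadratic saving [GHKM23, IKM25].

That paper asked what happens for other classes, and it identified an obstacle. Lower bounds for learning, such as Fano's inequality, argue that an accurate output identifies the input distribution. One sample identifies almost nothing. In this work, we show that a Fano inequality holds for private sampling nevertheless, provided the sampler must handle mixtures.

### 1.1 Our Results

Let $\mathrm{Mix}_k(\mathcal C)$ be the class of mixtures of at most $k$ members of $\mathcal C$. A *$\gamma$-packing* is a set of distributions at pairwise total variation distance at least $\gamma$. The *metric entropy* $\mathrm{Ent}(\mathcal C,\gamma)$ is the supremum of $\ln M$ over the sizes $M$ of $\gamma$-packings in $\mathcal C$. A class has *radius* at most $\sigma$ if it contains a distribution $\mu$ with $\chi^2(P\|\mu)\le\sigma^2$ for all its members $P$.

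Lower bounds are stated for $\varepsilon=1$, so they hold for all $\varepsilon\le1$. Throughout, $\alpha\in(0,\frac12]$, and $c$, $C$, and all hidden constants are absolute.

**Theorem 1.3** (Sampling from mixtures implies learning). *Let $\mathcal C$ have radius at most $\sigma$. Suppose a $(1,\alpha/n)$-DP sampler is $\alpha$-accurate on $\mathrm{Mix}_3(\mathcal C)$ for datasets of size $n$. Then, for $\gamma=C(1+\sigma)\sqrt\alpha$,*
$$\mathrm{Ent}(\mathcal C,\gamma)=O\Big(\frac n\alpha\log\frac n\alpha\log\frac1\alpha\Big),$$
*and a $(1,0)$-DP algorithm learns $\mathcal C$ to within error $4\gamma$ from $\tilde O(n/\alpha^2)$ records.*

Convex classes contain their own mixtures, and for them we get a characterization.

**Theorem 1.4** (Convex classes). *Let $\mathcal C$ be a convex class whose densities with respect to some probability measure are at most $B$.*

1. *Every $(1,\alpha/n)$-DP sampler that is $\alpha$-accurate on $\mathcal C$ for datasets of size $n$ satisfies $n\log\frac n\alpha\log\frac1\alpha=\Omega\big(\alpha\cdot\mathrm{Ent}(\mathcal C,C\sqrt{B\alpha})\big)$.*
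2. *Some $(1,0)$-DP sampler is $\alpha$-accurate on $\mathcal C$ with $n=O\big(\alpha^{-2}(\mathrm{Ent}(\mathcal C,\alpha/5)+\log\frac1\alpha)\big)$.*

Next, we consider the families in Table 1.

**Table 1.** Sample complexity for constant $\varepsilon$, small constant $\alpha$, and small inverse-polynomial $\delta$. Gaussian means lie in $[-1,1]^d$.

| Family $\mathcal F$ | Products with biases in $[\frac13,\frac23]$ | $\mathcal N(\theta,I)$ | $\mathcal N(\theta,\Sigma)$, $\frac12I\preceq\Sigma\preceq2I$ |
|---|---|---|---|
| Parameter count $D$ | $d$ | $d$ | $d^2$ |
| Private sampling from $\mathcal F$ | $\tilde\Theta(\sqrt d)$ [RSSS21] | $\tilde\Theta(\sqrt d)$ [GHKM23] | $\tilde\Theta(d)$ [GHKM23] |
| Private sampling from $\mathrm{Mix}_k(\mathcal F)$, $k\ge3$ (this work) | $\tilde\Theta(kd)$ | $\tilde\Theta(kd)$ | $\tilde\Theta(kd^2)$ |
| Learning $\mathrm{Mix}_k(\mathcal F)$ | $\tilde\Theta(kd)$ | $\tilde\Theta(kd)$ | $\tilde\Theta(kd^2)$ |

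**Theorem 1.5** (Products and Gaussians). *Let $\mathcal F$ and $D$ be as in Table 1, let $d$ be sufficiently large, and let $k\le e^{d/200}$. Suppose a $(1,\delta)$-DP sampler is $\alpha$-accurate on $\mathrm{Mix}_k(\mathcal F)$ for datasets of size $n$.*

1. *If $k\ge3$ and $\alpha,n\delta\le c$, then $n=\Omega(kD/\log(kD))$.*
2. *If $k=2$ and $\alpha,n\delta\le c/\log^4d$, then $n=\Omega(D/\log^4d)$.*

*Conversely, $\tilde O\big(\frac{kD}{\alpha^2}+\frac{kD}{\alpha\varepsilon}\big)$ records suffice for $(\varepsilon,0)$-DP sampling.*

All these lower bounds come from one inequality. Set $\kappa=1/40$. Call $P$ *near* $\mu$ if $P\ge(1-\kappa)\mu$ as measures and $\chi^2(P\|\mu)\le\kappa^2$. The distributions near $\mu$ form a convex set.

**Theorem 1.6** (Fano inequality for private sampling). *Let $P_1,\dots,P_M$, where $M\ge2$, be a $\gamma$-packing of distributions near $\mu$ with $\chi^2(P_i\|\mu)\le\sigma^2\le\kappa^2$. Suppose a $(1,\delta)$-DP sampler is $\alpha$-accurate on $\{\frac12(P_i+P_j):i,j\in[M]\}$ for datasets of size $n$, where $\alpha,n\delta\le10^{-6}\gamma^2$. Then*
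$$\ln M=O\Big(n\log\frac n\gamma\cdot\frac{\sigma^2}{\gamma^2}\log\frac{e\sigma}\gamma\Big).$$

**Implications.** For a class of constant radius, the classical Fano inequality shows that nonprivate learning needs a number of records proportional to the metric entropy. The same holds for convex classes of bounded densities. For the latter classes, then, private sampling, nonprivate learning, and learning under pure differential privacy have the same sample complexity, up to a logarithmic factor and a change in the constant accuracy.

This places the two behaviors in [RSSS21] in a general picture. Distributions on $[k]$ form a convex class, and product distributions do not. By Theorem 1.5, one hidden bit choosing between two products, or between two Gaussians, already removes the saving in dimension.

**Open questions.** Our lower bounds do not grow as $\varepsilon\to0$, and we do not determine the optimal dependence on $\varepsilon$ or $\alpha$. We also leave open how far the assumption on the radius can be weakened, and whether Item 2 of Theorem 1.5 holds at constant accuracy.

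### 1.2 An Overview of Our Proofs and Techniques

We first move to a model where the algorithm sees no records. It sees only the density of $P$ corrupted by Gaussian noise. We then prove that sampling from mixtures is hard in that model, even without privacy.

**Replacing records by Gaussian observations.** The probability that $\mathcal A$ outputs $y$ is obtained by averaging $\Pr[\mathcal A(\mathbf x)=y]$ over one record at a time. A noisy density gives an unbiased estimate of each average. However, a noisy density is a signed measure, and after $n$ steps the estimate can be far from nonnegative.

A single step is safe if the function being averaged has no tall spikes, and privacy guarantees this at the start. The difficulty is to preserve it for $n$ steps, since losing a constant factor per step would be fatal. We clip the spikes, and we design a divergence that the clipped step does not increase, apart from a negligible additive error. The result is Theorem 3.1.

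**The lower bound for Gaussian observations.** In the Gaussian model, the likelihood of $\frac12(P_i+P_j)$ is a scalar multiple of the geometric mean of the likelihoods of $P_i$ and $P_j$. So, for each output $y$, the matrix of output probabilities indexed by $(i,j)$ is positive semidefinite after reweighting. The target probabilities $\frac12(P_i(y)+P_j(y))$ do not form such a matrix: the $2\times2$ principal minors equal $-\frac14(P_i(y)-P_j(y))^2$.

To turn this mismatch into a contradiction, we need a prior on the packing under which the reweighting creates almost no dependence between $P_i(y)$ and $P_j(y)$. We show that every sufficiently large packing carries such a prior.

### 1.3 Related Work

After [RSSS21], Ghazi et al. [GHKM23] and Iverson et al. [IKM25] found nearly optimal samplers for single Gaussians. Cheu and Nayak [CN24] and Zare Moayedi et al. [ZYE26] studied releasing many samples. The single-sample lower bounds in these works use support arguments or fingerprinting [BUV18]. For the families in Table 1 they stop at $\sqrt D$, as they must. We know of no earlier nearly tight bound for sampling from their mixtures.

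Afzali et al. [AAB+26] construct private samplers from learners for general classes. Our implication goes in the opposite direction. Acharya et al. [ASZ21] prove a private Fano inequality for estimation. Metric entropy is a classical measure of the complexity of density estimation [YB99], and our upper bounds are direct applications of private hypothesis selection [BKSW21].

The comparison of i.i.d. data with white noise is classical [Nus96, Car02]. Those results cover all algorithms, but need smooth densities or far more records than domain elements. Ours needs neither and relies on privacy instead.

Several ingredients are borrowed. The use of unbiased estimates for sampling comes from [RSSS21]. Replacing inputs one at a time is Lindeberg's method, as in [MOO10], and our clipping is Huber's function [Hub64]. Our choice of prior is related to correlation rounding [RT12] and entropic stability [CE22], and we use Sinkhorn's matrix scaling [Sin67].

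## 2 Definitions

### 2.1 Gaussian Observations

Let $\mu$ be a fully supported distribution on a finite set $\mathcal U$. For real functions on $\mathcal U$, write $\langle u,v\rangle=\mathbb E_\mu[uv]$ and $\|u\|^2=\langle u,u\rangle$. For a distribution $P$, let $f_P=P/\mu-1$. Then $\mathbb E_\mu f_P=0$ and $\chi^2(P\|\mu)=\|f_P\|^2$. We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$.

**Definition 2.1.** A *Gaussian observation* of $P$ is the random function $f_P+\xi$, where $\xi$ is a standard Gaussian vector in the Euclidean space $\{u:\mathbb E_\mu u=0\}$. In particular, $\langle\xi,h\rangle\sim\mathcal N(0,\mathrm{Var}_\mu h)$ for every function $h$.

### 2.2 Standard Tools

Shannon entropy $\mathsf H$ and mutual information $\mathsf I$ are measured in nats. The *affinity* of $P$ and $P'$ is $\int\sqrt{dP\,dP'}$. It is multiplicative over products, is at least $1-d_{TV}(P,P')$, and bounds each error probability of the likelihood ratio test between $P$ and $P'$.

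**Lemma 2.2** (Gilbert–Varshamov). *The cube $\{\pm1\}^L$ contains at least $e^{L/8}$ points at pairwise Hamming distance at least $L/4$.*

**Lemma 2.3** (Private hypothesis selection [BKSW21]). *For every list of $M$ distributions and every $\gamma\in(0,\frac12]$, there is an $(\varepsilon,0)$-DP algorithm that uses $O\big((\frac1{\gamma^2}+\frac1{\gamma\varepsilon})\log\frac M\gamma\big)$ records from $P$ and has the following guarantee. If the list contains a distribution within total variation distance $\gamma$ of $P$, then with probability at least $1-\gamma$ it returns one within $4\gamma$ of $P$.*

## 3 Private Algorithms to Algorithms with Gaussian Input

In this section, we prove the transformation behind all our lower bounds. It applies to any private algorithm, and its cost does not depend on the size of the universe or the output space.

**Theorem 3.1.** *Let $\mathcal U$ and $\mathcal Y$ be finite, let $\mathcal A:\mathcal U^n\to\mathcal Y$ be $(1,\delta)$-DP, and let $\beta\in(0,\frac12]$. Set $\zeta=44n\delta+\beta$. There are nonnegative functions $(\omega_y)_{y\in\mathcal Y}$ of $N=O(n\log\frac n\beta)$ independent Gaussian observations such that, for every $P$ near $\mu$:*

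1. *$\sum_y|\mathbb E\,\omega_y-Q_{\mathcal A,P}(y)|\le\zeta$.*
2. *Choosing $y$ with probability proportional to $\omega_y$ (arbitrarily, if all weights vanish) gives an output within total variation distance $2\sqrt\zeta$ of $Q_{\mathcal A,P}$.*

Set $p=\lceil4\ln(30n^2/\beta)\rceil$, so that $e^{-p}\le(3/4)^p\le\beta/(30n^2)$. Set $\rho^2=1/(2500p)$ and $b=1-2\kappa$. For $s,a\ge0$, let
$$h(s,a)=s^2-(s-2a)_+^2=\max_{0\le z\le2a}(2zs-z^2).$$
For $q:\mathcal U\to[0,\infty)$, define the clipped function $h_q=h(\sqrt q,\|\sqrt q\|)$. It satisfies $0\le h_q\le q$ and agrees with $q$ wherever $q\le4\mathbb E_\mu q$. For $W:\mathcal U\to\mathbb R$, define
$$T_W(q)=\big(b\,\mathbb E_\mu q+\langle W+2\kappa,h_q\rangle\big)_+ .$$

> **Algorithm 1.** Weights from Gaussian observations
>
> **Input:** $N=2500pn$ Gaussian observations, a description of $\mathcal A$
>
> **Output:** weights $(\omega_y)_{y\in\mathcal Y}$
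>
> 1. Split the observations into $n$ equal groups, with averages $W_1,\dots,W_n$.
> 2. For all $y$, set $q_{0,y}(x_1,\dots,x_n)\gets\Pr[\mathcal A(x_1,\dots,x_n)=y]$.
> 3. For $t=1$ to $n$ and all $y$, set $q_{t,y}(x_{t+1},\dots,x_n)\gets T_{W_t}\big(q_{t-1,y}(\,\cdot\,,x_{t+1},\dots,x_n)\big)$.
> 4. Return $\omega_y\gets q_{n,y}$ for all $y$.

For the analysis, fix $P$ near $\mu$. Each $W_t$ is distributed as $W=f_P+\rho\xi$. Let $w=f_P+2\kappa$. Then $P=(b+w)\mu$, $w\ge\kappa$, and $\|w\|\le\sqrt5\kappa$. Define
$$m(q)=b\,\mathbb E_\mu q+\langle w,h_q\rangle=\mathbb E_Pq-\big\langle w,(\sqrt q-2\|\sqrt q\|)_+^2\big\rangle. \tag{1}$$
Thus $b\,\mathbb E_\mu q\le m(q)\le\mathbb E_Pq$. The quantities $h_q$, $m(q)$, and $T_W(q)$ all scale linearly when $q$ is multiplied by a positive constant. For $q\ne0$,
$$T_W(q)=m(q)(1+Z_q)_+,\qquad\text{where } Z_q=\rho\langle\xi,h_q\rangle/m(q).$$
We set $Z_0=0$.

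### 3.1 Properties of Clipping

The first lemma says that the square root of $m(\psi^2)$ behaves like a uniformly convex norm of $\psi$. The gap it provides will pay for the noise.

**Lemma 3.2.** *Let $\psi\ge0$ satisfy $m(\psi^2)=1$. There is a function $g\ge0$ with $\langle g,\psi\rangle=1$ such that*
$$\langle g,\varphi\rangle\le1-\tfrac14\|\varphi-\psi\|^2\quad\text{for all }\varphi\ge0\text{ with }m(\varphi^2)=1 .$$
*Consequently, $\langle g,\varphi\rangle^2\le\mathbb E_P\varphi^2$ for all $\varphi\ge0$.*

*Proof.* Let $a=\|\psi\|$, $z=\min(\psi,2a)$, and $\theta=\langle wz,\psi-z\rangle\ge0$. Define $g=(b+\theta/a^2)\psi+wz$. Since $h_{\psi^2}=2z\psi-z^2$, we have $\langle g,\psi\rangle=ba^2+\langle w,h_{\psi^2}\rangle=1$.

Write $v=\varphi-\psi$ and $\|\varphi\|=(1+\tau)a$. The triangle inequality gives $|\tau|\le\|v\|/a$, and Cauchy–Schwarz gives $\tau\ge\langle\psi,v\rangle/a^2$. The value $(1+\tau)z$ is feasible in the maximum that defines $h_{\varphi^2}$. Therefore,
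$$\begin{aligned}\langle w,h_{\varphi^2}\rangle&\ge2(1+\tau)\langle wz,\psi+v\rangle-(1+\tau)^2\langle wz,z\rangle\\&=\langle w,h_{\psi^2}\rangle+2\langle wz,v\rangle+2\tau\theta+2\tau\langle wz,v\rangle-\tau^2\langle wz,z\rangle .\end{aligned}$$
Since $\|wz\|\le2a\|w\|$ and $\|z\|\le a$, the last two terms sum to at least $-6\|w\|\|v\|^2$. Adding $b\|\varphi\|^2=ba^2+2b\langle\psi,v\rangle+b\|v\|^2$, we get
$$m(\varphi^2)\ge m(\psi^2)+2\langle g,v\rangle+(b-6\|w\|)\|v\|^2 .$$
As $b-6\|w\|\ge\frac12$, the first inequality follows. By scaling, $\langle g,\varphi\rangle^2\le m(\varphi^2)\le\mathbb E_P\varphi^2$ for all $\varphi\ge0$. ∎

**Lemma 3.3.** *For $q,q'\neq0$, let $u=\sqrt{q/m(q)}$ and $u'=\sqrt{q'/m(q')}$. Then*
$$\mathrm{Var}(Z_q)\le\frac1{100p},\qquad\mathrm{Var}(Z_q-Z_{q'})\le\frac{\|u-u'\|^2}{25p},\qquad\mathbb E\big[(1+Z_q)_-^2\big]\le e^{-2p}.$$

*Proof.* We have $Z_q=\rho\langle\xi,h_{u^2}\rangle$ and $\|u\|^2,\|u'\|^2\le1/b$. The partial derivatives of $h$ satisfy $0\le\partial_sh\le4a$ and $0\le\partial_ah\le4s$. Hence $\|h_{u^2}\|\le4\|u\|^2\le5$, and
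$$\|h_{u^2}-h_{u'^2}\|\le4(\|u\|+\|u'\|)\|u-u'\|\le10\|u-u'\| .$$
These give the two variance bounds. By Cauchy–Schwarz, the last expectation is at most $(\mathbb E[Z_q^4]\Pr[Z_q<-1])^{1/2}\le e^{-25p}$. ∎

### 3.2 A Divergence That Survives One Step

Define
$$\phi(s)=\begin{cases}1+\frac1p-2s&\text{if }0\le s\le\frac12,\\ \frac1p(2s)^{-p}&\text{if }s\ge\frac12.\end{cases}$$
This function is positive, decreasing, convex, and continuously differentiable. Let $F(r)=\phi(\sqrt r)^2$. For numbers $x>0$ and $x'\ge0$, let $\Psi(x,x')=xF(x'/x)$, and let $\Psi(0,x')=0$. Informally, $\Psi$ measures the amount by which $x$ exceeds $4x'$.

**Claim 3.4.**

1. *$F\le4$ everywhere, and $F(r)\le(3/4)^p$ for $r\ge1/3$.*
2. *$\Psi(x,x')\ge(\sqrt x-2\sqrt{x'})_+^2$.*
3. *For each $r>0$, there is $\lambda\in[0,1]$ such that $F(rt)\le F(r)(1-\lambda+\lambda t^{-p})$ for all $t>0$.*

*Proof.* Items 1 and 2 follow from the definition. For Item 3, put $s=\sqrt r$ and consider $r^{p+1}|F'(r)|=s^{2p+1}\phi(s)|\phi'(s)|$. For $s\le\frac12$, it equals $2s^{2p+1}(1+\frac1p-2s)$, which is increasing on that interval. For $s\ge\frac12$, it is constant. Hence $F(r)$ is a concave, increasing, positive function of the variable $r^{-p}$. It lies below each of its tangent lines, and these have nonnegative slope and intercept. ∎

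**Lemma 3.5** (One step). *Let $X\sim P$ and $X'\sim\mu$ be independent. For all $q,q':\mathcal U\to[0,\infty)$:*

1. *$-\mathbb E\,\Psi(q(X),q(X'))\le\mathbb E\,T_W(q)-\mathbb E_Pq\le e^{-p}\,\mathbb E_Pq$.*
2. *$\mathbb E\,\Psi(T_W(q),T_W(q'))\le\mathbb E\,\Psi(q(X),q'(X))+12e^{-p}\,\mathbb E_Pq$.*

*Proof.* Both items are trivial if $q=0$, so assume $q\neq0$. By Lemma 3.3, $m(q)\le\mathbb E\,T_W(q)\le(1+e^{-p})m(q)$. This gives the upper bound in Item 1. For the lower bound, let $\psi=\sqrt q$. Then
$$\mathbb E_Pq-m(q)\le\mathbb E(\psi(X)-2\|\psi\|)_+^2\le\mathbb E(\psi(X)-2\psi(X'))_+^2\le\mathbb E\,\Psi(q(X),q(X')).$$
The first step uses (1) and $w\mu\le P$. The second uses $\mathbb E\psi(X')\le\|\psi\|$ and Jensen's inequality. The third uses Claim 3.4.

We turn to Item 2. If $q'=0$, it follows from Item 1 and $F(0)\le4$. Otherwise, scale both functions by a common factor so that $m(q)=1$, and let $r=m(q')$. Let $u,u'$ be as in Lemma 3.3, and set $\Delta=\|u-u'\|$ and $\eta=1-\Delta^2/4$. Since $u,u'\ge0$, we have $\Delta^2\le2/b$, so $\eta>0$. We compare both sides of Item 2 with $F(r\eta^2)$.

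*The right-hand side.* Take $g$ from Lemma 3.2 with $\psi=u$. Then $gu\mu$ is a probability distribution. Let $\varphi=\sqrt{\Psi(q,q')}$, which equals $u\,\phi(\sqrt r\,u'/u)$ wherever $u>0$. By Jensen's inequality and the monotonicity of $\phi$,
$$\langle g,\varphi\rangle\ge\phi(\sqrt r\langle g,u'\rangle)\ge\phi(\sqrt r\,\eta).$$
The last statement of Lemma 3.2 now gives
$$\mathbb E\,\Psi(q(X),q'(X))\ge F(r\eta^2). \tag{2}$$

*The left-hand side.* Write $Z=Z_q$ and $Z'=Z_{q'}$. Let $E$ be the event that $|Z|,|Z'|\le\frac15$. By Lemma 3.3, $\Pr[\overline E]\le4e^{-2p}$. By Cauchy–Schwarz, the contribution of $\overline E$ is at most
$$4\,\mathbb E[(1+Z)_+\mathbf 1_{\overline E}]\le12e^{-p}\le12e^{-p}\,\mathbb E_Pq .$$

On $E$, let $V=(Z'-Z)/(1+Z)$. Then $|V|\le\frac12$ and $|V|\le\frac54|Z'-Z|$. Apply Item 3 of Claim 3.4 at the point $r\eta^2$:
$$\Psi(T_W(q),T_W(q'))=(1+Z)F(r(1+V))\le F(r\eta^2)(1+Z)\big(1-\lambda+\lambda\eta^{2p}(1+V)^{-p}\big). \tag{3}$$
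The event $E$ and the law of $(Z,Z')$ are invariant under $(Z,Z')\mapsto(-Z,-Z')$. So odd functions integrate to zero over $E$, and in particular $\mathbb E[(1+Z)\mathbf 1_E]\le1$. By Claim A.1 in the appendix, this symmetry, and Lemma 3.3,
$$\begin{aligned}\mathbb E\big[(1+Z)(1+V)^{-p}\mathbf 1_E\big]&\le\mathbb E\Big[\big((1+Z)\cosh(5p(Z'-Z))-p(Z'-Z)\big)\mathbf 1_E\Big]\\&\le\mathbb E\cosh(5p(Z'-Z))\le e^{p\Delta^2/2}\le\eta^{-2p}.\end{aligned}$$
Thus, by (3), the contribution of $E$ is at most $F(r\eta^2)$. Together with (2), this proves Item 2. ∎

### 3.3 Proof of the Simulation Theorem

*Proof of Theorem 3.1.* Let $X_1,\dots,X_n\sim P$ and $X'\sim\mu$ be independent of each other and of the observations. Write $X_{>t}=(X_{t+1},\dots,X_n)$. For $j>t$, let $X_{>t}^{j}$ be this vector with $X_j$ replaced by $X'$. Define
$$S_t=\sum_yq_{t,y}(X_{>t}),\qquad\Phi_{t,j}=\sum_y\mathbb E\,\Psi\big(q_{t,y}(X_{>t}),\,q_{t,y}(X_{>t}^j)\big).$$

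First, we bound $\Phi_{0,j}$. This is the only place where privacy is used. For neighbors $\mathbf x,\mathbf x'$, let $Y=\{y:q_{0,y}(\mathbf x)>3q_{0,y}(\mathbf x')\}$. Privacy gives $\Pr[\mathcal A(\mathbf x)\in Y]\le\frac e3\Pr[\mathcal A(\mathbf x)\in Y]+\delta$, so this probability is at most $11\delta$. By Item 1 of Claim 3.4,
$$\Phi_{0,j}\le44\delta+(3/4)^p .$$

Next, we apply Lemma 3.5 to coordinate $t$, conditioning on $W_1,\dots,W_{t-1}$ and on the values in the later coordinates. Item 1 gives $\mathbb ES_t\le(1+e^{-p})^t\le2$. Item 2 then gives $\Phi_{t,j}\le\Phi_{t-1,j}+24e^{-p}$ for all $j>t$. Using Item 1 again,
$$\sum_y\big|\mathbb E\,q_{t,y}(X_{>t})-\mathbb E\,q_{t-1,y}(X_{>t-1})\big|\le\Phi_{t-1,t}+2e^{-p}\le44\delta+27n(3/4)^p .$$
Summing over $t\in[n]$ proves the first part of the theorem.

For the second part, we bound $\mathbb ES_n^2$. Condition on $W_1,\dots,W_{t-1}$ and $X_{>t}$. Write $q_y=q_{t-1,y}(\cdot,X_{>t})$, $S=\sum_yq_y$, and $\bar h=\sum_yh_{q_y}$, so that $0\le\bar h\le S$. Then
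$$S_t=\sum_ym(q_y)(1+Z_{q_y})+\sum_ym(q_y)(1+Z_{q_y})_- .$$
The first sum has mean $\bar m=b\,\mathbb E_\mu S+\langle w,\bar h\rangle$ and variance $\rho^2\mathrm{Var}_\mu\bar h$. Compare it with a random variable $R$ that equals $S(x)$ with probability $b\mu(x)$ and $\bar h(x)$ with probability $w(x)\mu(x)$, for each $x\in\mathcal U$. This variable has mean $\bar m$. Its variance is at least $\rho^2\mathrm{Var}_\mu\bar h$, because $w\ge\kappa\ge\rho^2$. So the second moment of the first sum is at most $\mathbb ER^2\le\mathbb E_PS^2$. By Lemma 3.3, the second sum has $L_2$ norm at most $e^{-p}\bar m\le e^{-p}(\mathbb E_PS^2)^{1/2}$.

It follows that $\mathbb ES_t^2\le(1+e^{-p})^2\,\mathbb ES_{t-1}^2$. Since $S_0=1$, we get $\mathbb ES_n^2\le1+\beta$. The first part gives $\mathbb ES_n\ge1-\zeta$, and so $\mathbb E(S_n-1)^2\le3\zeta$. Normalizing moves the weights by $|S_n-1|$ in $\ell_1$ distance. The total variation error is therefore at most $\min\{1,\frac12(\zeta+\sqrt{3\zeta})\}\le2\sqrt\zeta$. ∎

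## 4 A Fano Inequality for Private Sampling

In this section, we prove Theorem 1.6. Section 4.1 gives a lower bound for samplers with Gaussian input, with no privacy assumption. Section 4.2 combines it with Theorem 3.1.

### 4.1 The Lower Bound for Samplers with Gaussian Input

**Lemma 4.1.** *Let $P_1,\dots,P_M$, where $M\ge2$, be a $\gamma$-packing on a finite universe. Suppose $f_i=f_{P_i}$ satisfies $\|f_i\|\le\sigma\le\kappa$ for all $i$. Let $(\omega_y)_{y\in\mathcal U}$ be nonnegative functions of $N$ Gaussian observations, and let $Q_{ij}(y)=\mathbb E\,\omega_y$ when the observed distribution is $P_{ij}=\frac12(P_i+P_j)$. If $\sum_y|Q_{ij}(y)-P_{ij}(y)|\le\gamma^2/400$ for all $i,j$, then*
$$\ln M<2+\Lambda\Big(5+\ln\frac\sigma\gamma\Big),\qquad\text{where }\Lambda=\frac{256N\sigma^2}{\gamma^2}.$$

*Proof.* Assume that the conclusion fails. Note that $\gamma\le\frac12\|f_1-f_2\|\le\sigma$.

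We start by choosing a prior. Let $R_i(y)=\lfloor8f_i(y)/\gamma\rfloor$. For a distribution $\pi$ on $[M]$ and $I\sim\pi$, define
$$V(\pi)=\mathbb E_{y\sim\mu}\mathsf H(R_I(y))+\sigma^{-2}\,\mathbb E\|f_I-\mathbb Ef_I\|^2 .$$
The function $V$ is continuous and concave, and it vanishes on point masses. We have $\mathbb E_y\mathbb E|R_I(y)|\le9\sigma/\gamma$. So Claim A.2, with $L=9\sigma/\gamma$, gives
$$V(\pi)\le\ln(19\sigma/\gamma)+2\le5+\ln(\sigma/\gamma).$$
Fix $\pi$ maximizing $\Gamma(\pi)=\mathsf H(\pi)-\Lambda V(\pi)$. Comparing with the uniform distribution shows that $\Gamma(\pi)\ge2$. Let $\bar f=\mathbb Ef_I$ and $\hat f_i=f_i-\bar f$.

**Claim 4.2.** *We have $\max_i\pi_i\le\frac12$. Moreover, every finitely supported random variable $J$ jointly distributed with $I\sim\pi$ satisfies*
$$\mathbb E_{y\sim\mu}\mathsf I(R_I(y);J)+\sigma^{-2}\,\mathbb E\big\|\mathbb E[\hat f_I\mid J]\big\|^2\le\mathsf I(I;J)/\Lambda. \tag{4}$$

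*Proof.* Let $\pi^J$ be the law of $I$ given $J$. Inequality (4) is a rearrangement of $\mathbb E\,\Gamma(\pi^J)\le\Gamma(\pi)$, using the law of total variance. Now let $J$ indicate the event $I=i$. Since $V$ is concave and $\Gamma$ vanishes on point masses,
$$\Gamma(\pi)\le\ln2+\mathbb E\,\Gamma(\pi^J)\le\ln2+(1-\pi_i)\Gamma(\pi).$$
Hence $\pi_i\le(\ln2)/\Gamma(\pi)\le\frac12$. ∎

From now on, indices range over the support of $\pi$. We next couple $\pi$ with itself. Let $K_{ij}=\exp(-N\|f_i-f_j\|^2/8)$. The function
$$s\mapsto\frac12\sum_{i,j}K_{ij}e^{s_i+s_j}-\sum_i\pi_is_i$$
is at least $\sum_i(\frac12e^{2s_i}-\pi_is_i)$, so it has a minimizer $s$. Put $v_i=e^{s_i}$. Since the gradient vanishes, $\Pi_{ij}=v_iv_jK_{ij}$ is a symmetric probability distribution with both marginals $\pi$. Let $(I,J)\sim\Pi$.

**Claim 4.3.** $\sqrt{\mathsf I(I;J)/\Lambda}\le\gamma^2/1024$.

*Proof.* For some numbers $c_i$, we have $\ln\frac{\Pi_{ij}}{\pi_i\pi_j}=c_i+c_j+\frac N4\langle\hat f_i,\hat f_j\rangle$. The mean of this expression is $\mathsf I(I;J)$ under $\Pi$ and is at most zero under $\pi\otimes\pi$. Subtracting the two means, and then applying Cauchy–Schwarz and (4), we get
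$$\mathsf I(I;J)\le\frac N4\,\mathbb E\big\langle\mathbb E[\hat f_I\mid J],\hat f_J\big\rangle\le\frac{N\sigma^2}4\sqrt{\mathsf I(I;J)/\Lambda}.$$
Substituting the value of $\Lambda$ proves the claim. ∎

**Claim 4.4.** *For all real functions $A_i$ on $\mathcal U$ and all $y\in\mathcal U$, we have $\mathbb E[A_I(y)A_J(y)Q_{IJ}(y)]\ge0$.*

*Proof.* Let $\mathbb E_0$ denote expectation over Gaussian observations $G_1,\dots,G_N$ of $\mu$. Observations with mean $f$ have likelihood ratio $L_f=\exp(\sum_t\langle f,G_t\rangle-N\|f\|^2/2)$. By the parallelogram law, $K_{ij}L_{(f_i+f_j)/2}=\sqrt{L_{f_i}L_{f_j}}$. The expectation in the claim therefore equals
$$\mathbb E_0\Big[\omega_y\Big(\sum_iv_iA_i(y)\sqrt{L_{f_i}}\Big)^2\Big],$$
which is nonnegative. ∎

Finally, we choose the functions $A_i$. Let $\iota_i(y)\in\{0,1\}$ indicate that $R_i(y)\ge\lfloor8\bar f(y)/\gamma\rfloor$, and let $\bar\iota=\mathbb E\,\iota_I$. Pointwise, $\iota_i\hat f_i\ge(\hat f_i)_+-\gamma/8$.

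Let $\bar P=\mathbb EP_I$. By Claim 4.2, two independent draws from $\pi$ differ with probability at least $\frac12$. The triangle inequality then gives $\mathbb E\,d_{TV}(P_I,\bar P)\ge\gamma/4$. Since $\mathbb E_\mu(\hat f_i)_+=d_{TV}(P_i,\bar P)$,
$$\mathbb E\langle\iota_I,\hat f_I\rangle\ge\gamma/8. \tag{5}$$

Set $A_i=\iota_i-\bar\iota-\gamma/16$ and $B_i=A_i(1+f_i)$. As $\gamma\le\sigma\le\frac1{40}$, we have $A_i^2\le1.01$ pointwise and $\|B_i\|\le1.01$. Sum Claim 4.4 over $y$, replace $Q_{IJ}$ by $P_{IJ}=(1+\frac12(f_I+f_J))\mu$, and use the symmetry of $\Pi$. This gives
$$\mathbb E\langle A_I,B_J\rangle\ge-1.01\,\gamma^2/400. \tag{6}$$

On the other hand,
$$\mathbb E\langle A_I,B_J\rangle=-\frac\gamma{16}\,\mathbb E\langle1,B_J\rangle+\mathbb E\big\langle\mathbb E[\iota_I\mid J]-\bar\iota,\,B_J\big\rangle .$$
By (5), $\mathbb E\langle1,B_J\rangle=\mathbb E\langle\iota_J,\hat f_J\rangle-\gamma/16\ge\gamma/16$. So the first term is at most $-\gamma^2/256$. Since $\iota_I(y)$ is a function of $R_I(y)$, Pinsker's inequality and (4) give
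$$\mathbb E\big\|\mathbb E[\iota_I\mid J]-\bar\iota\big\|^2\le\mathsf I(I;J)/(2\Lambda).$$
By Cauchy–Schwarz and Claim 4.3, the second term is at most $\gamma^2/1024$. Hence $\mathbb E\langle A_I,B_J\rangle\le-3\gamma^2/1024$. This contradicts (6) and completes the proof of Lemma 4.1. ∎

### 4.2 Final Lower Bound

*Proof of Theorem 1.6.* We first pass to a finite universe. Let $\tau=10^{-6}\gamma^2/n$. Given a finite partition of $\mathcal U$ into cells of positive $\mu$-measure, let $P_i'$ be obtained by averaging $dP_i/d\mu$ over each cell. Since simple functions are dense in $L_1(\mu)$, we can choose the partition so that $d_{TV}(P_i,P_i')\le\tau$ for all $i$.

The distributions induced on the cells by the $P_i$ form a packing with separation $\gamma'=\gamma/2$. They remain near the distribution induced by $\mu$, with $\chi^2$ divergence at most $\sigma^2$.

Define a sampler on cells as follows. It replaces each input cell by an independent draw from $\mu$ conditioned on that cell, runs the given sampler, and reports the cell of the result. Neighboring inputs can be coupled to produce neighboring datasets, so this sampler is $(1,\delta)$-DP. Its error on each midpoint is at most $\alpha+n\tau\le8\cdot10^{-6}\gamma'^2$.

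Apply Item 1 of Theorem 3.1 with $\beta=\gamma'^2/800$. We obtain weights that use $N=O(n\log\frac n\gamma)$ observations. On each midpoint, their $\ell_1$ error is at most
$$2(\alpha+n\tau)+44n\delta+\beta\le\gamma'^2/400 .$$
Lemma 4.1, applied with $\gamma'$, gives the theorem. ∎

## 5 General Mixtures and Convex Classes

*Proof of Theorem 1.3.* Let $\mu\in\mathcal C$ witness the radius. Set $t=\kappa/(1+\sigma)$ and $\gamma=10^3\sqrt\alpha/t$. Given a $\gamma$-packing $P_1,\dots,P_M$ in $\mathcal C$ with $M\ge2$, define $P_i'=(1-t)\mu+tP_i$. These distributions are near $\mu$ and form a $t\gamma$-packing, and their midpoints lie in $\mathrm{Mix}_3(\mathcal C)$. Since $10^{-6}(t\gamma)^2=\alpha$, Theorem 1.6 applies with radius $\kappa$ and separation $t\gamma$. It gives the stated entropy bound.

For the learner, assume $\gamma<\frac14$, as otherwise there is nothing to prove. Every member of $\mathcal C$ is within $\gamma$ of some element of a maximal $\gamma$-packing. Apply Lemma 2.3 to that packing. ∎

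*Proof of Theorem 1.4.* Consider a packing $P_1,\dots,P_M$ in $\mathcal C$, with densities $r_i\le B$ with respect to a probability measure $\nu$. Its average $\mu$ lies in $\mathcal C$. Writing $\bar r$ for the density of $\mu$,
$$\frac1M\sum_i\chi^2(P_i\|\mu)\le\int_{\bar r>0}\frac{\frac1M\sum_ir_i^2}{\bar r}\,d\nu\le B .$$
So at least half of the $P_i$ satisfy $\chi^2(P_i\|\mu)\le2B$. Together with $\mu$, they form a class of radius at most $\sqrt{2B}$ whose mixtures lie in $\mathcal C$. Theorem 1.3 gives Item 1.

For Item 2, apply Lemma 2.3 to a maximal $(\alpha/5)$-packing, and output one draw from the selected distribution. ∎

**Remark 5.1.** The square root in Theorem 1.3 cannot be improved. Let $\mathcal C=\{\mathcal N(\theta,I):\|\theta\|_2\le r\}$, where $r\le1$. The sampler of [GHKM23] uses $\tilde O(\sqrt d)$ records. Except when it clips a record, which is rare, it outputs the empirical mean plus $\mathcal N(0,(1-\frac1n)I)$ noise.

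On a mixture over $\mathcal C$ with mean $\theta_0$, the unclipped output is another mixture over $\mathcal C$ with mean $\theta_0$. The $\chi^2$ divergence of any such mixture from $\mathcal N(\theta_0,I)$ is $\mathbb Ee^{(\theta-\theta_0)\cdot(\theta'-\theta_0)}-1=O(r^4)$, where $\theta,\theta'$ are independent draws from its mixing distribution. The sampler is therefore $O(r^2)$-accurate on all mixtures. Yet $\mathrm{Ent}(\mathcal C,cr)=\Omega(d)$.

## 6 Mixtures of Product Distributions and Gaussians

In this section, we prove Theorem 1.5.

### 6.1 Upper Bound

On each family in Table 1, total variation distance is $\mathrm{poly}(d)$-Lipschitz in the parameters. Discretizing the parameters and the mixing weights gives $(kd/\alpha)^{O(kD)}$ distributions that approximate every member of $\mathrm{Mix}_k(\mathcal F)$ to within $\alpha/5$. Apply Lemma 2.3 to this list and output one draw from the result.

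### 6.2 Lower Bounds

For a dimension $d'\ge2$ and a scale $t\in(0,\frac14]$, we define distributions $R_s$ indexed by $s\in\{\pm1\}^L$.

- **Products.** Here $L=d'$, and $R_s$ has biases $\frac12(1+ts_j/\sqrt{d'})$.
- **Identity covariance.** Here $L=d'$, and $R_s=\mathcal N(ts/\sqrt{d'},I)$.
- **General covariance.** Here $L=\binom{d'}2$, and $R_s=\mathcal N(0,(I+A_s)^{-1})$. The matrix $A_s$ is symmetric with zero diagonal, and its entries above the diagonal are $ts/d'$. Thus $\|A_s\|_F\le t$.

Let $\mu_0$ be the uniform distribution in the first case and $\mathcal N(0,I)$ in the other two. Let $r_s=dR_s/d\mu_0$. The following estimates are verified in Appendix B.

**Lemma 6.1.** *In all three cases:*

1. *$\chi^2(R_s\|\mu_0)\le2t^2$.*
2. *If $s$ and $s'$ differ in $\Delta$ positions, then $d_{TV}(R_s,R_{s'})\ge t^2\Delta/(25L)$.*
3. *$\mathbb E_{\mu_0}\big[r_s^{-1/(4t)}\big]\le2$.*

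*Proof of Theorem 1.5, Item 1.* Let $\ell=\lfloor k/3\rfloor$, $d_1=\lfloor d/2\rfloor$, $d'=d-d_1$, and $t=\frac14$. We use the first $d_1$ coordinates to tell $\ell$ groups of components apart.

Choose points $z_1,\dots,z_\ell\in\{\pm1\}^{d_1}$ by Lemma 2.2. Let $U_i$ be the product distribution with biases $\frac12+z_i/6$ or, in the Gaussian cases, $\mathcal N(z_i,I)$. The pairwise affinities are at most $e^{-d_1/72}$. So maximum likelihood recovers $i$ from one draw of $U_i$, except with probability $\ell e^{-d_1/72}\le10^{-4}$.

For $\mathbf s=(s_1,\dots,s_\ell)\in\{\pm1\}^{\ell L}$, define
$$P_{\mathbf s}=\frac1\ell\sum_iU_i\otimes R_{s_i},\qquad\mu=\frac1\ell\sum_iU_i\otimes\mu_0 .$$
By joint convexity of $\chi^2$ and Lemma 6.1, $\chi^2(P_{\mathbf s}\|\mu)\le1$. Restrict $\mathbf s$ to a set of size at least $e^{\ell L/8}$ given by Lemma 2.2. Decoding $i$ from the first $d_1$ coordinates shows that, for distinct $\mathbf s,\mathbf s'$ in this set,
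$$d_{TV}(P_{\mathbf s},P_{\mathbf s'})\ge\frac1\ell\sum_id_{TV}(R_{s_i},R_{s_i'})-2\cdot10^{-4}\ge4\cdot10^{-4}.$$
These distributions and $\mu$ form a class of radius at most 1. Every mixture of three of them lies in $\mathrm{Mix}_k(\mathcal F)$. Theorem 1.3, applied at a sufficiently small constant accuracy, gives $\ell L/8=O(n\log(2n))$. Since $\ell L=\Omega(kD)$, the bound follows. ∎

*Proof of Theorem 1.5, Item 2.* We may assume $n\le d^2$. Let $d'=d$ and $t=1/(1280\ln d)$. By Lemma 6.1 and Markov's inequality,
$$\mu_0\big(r_s<1-\tfrac\kappa2\big)\le2e^{-\kappa/(8t)}=2d^{-4}.$$
Let $P_s$ have density proportional to $\max(r_s,1-\frac\kappa2)$ with respect to $\mu_0$. The normalizing constant lies in $[1,1+2d^{-4}]$, so $d_{TV}(P_s,R_s)\le2d^{-4}$. Neither taking the maximum nor normalizing increases the variance, so $\chi^2(P_s\|\mu_0)\le2t^2$. For large $d$, each $P_s$ is therefore near $\mu_0$.

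By Lemmas 2.2 and 6.1, at least $e^{L/8}$ of the $P_s$ form a $\gamma$-packing with $\gamma=t^2/200$. Since $\frac12(R_s+R_{s'})\in\mathrm{Mix}_2(\mathcal F)$, the sampler's error on $\frac12(P_s+P_{s'})$ is at most $\alpha+2(n+1)d^{-4}$. For small $c$ and large $d$, both this error and $n\delta$ are at most $10^{-6}\gamma^2$. Theorem 1.6, with $\sigma=\sqrt2\,t$, gives $L=O(n\log^3d\log\log d)$. Since $L=\Omega(D)$, the bound follows. ∎

## References

[AAB+26] M. Afzali, H. Ashtiani, A. Bie, G. Kamath, P. Liu, A. Mouzakis, V. Singhal. Actually, all learnable distribution classes are privately learnable. arXiv:2610.28878, 2026.

[AGSV20] B. Axelrod, S. Garg, V. Sharan, G. Valiant. Sample amplification: Increasing dataset size even when learning is impossible. ICML, 2020.

[ASZ21] J. Acharya, Z. Sun, H. Zhang. Differentially private Assouad, Fano, and Le Cam. ALT, 2021.

[BKSW21] M. Bun, G. Kamath, T. Steinke, Z. S. Wu. Private hypothesis selection. *IEEE Trans. Inf. Theory*, 67(3), 2021.

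[BUV18] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *SIAM J. Comput.*, 47(5), 2018.

[Car02] A. Carter. Deficiency distance between multinomial and multivariate normal experiments. *Ann. Statist.*, 30(3), 2002.

[CE22] Y. Chen, R. Eldan. Localization schemes: A framework for proving mixing bounds for Markov chains. FOCS, 2022.

[CN24] A. Cheu, D. Nayak. Differentially private multi-sampling from distributions. arXiv:2412.10512, 2024.

[DKMMN06] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, M. Naor. Our data, ourselves: Privacy via distributed noise generation. EUROCRYPT, 2006.

[DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

[GHKM23] B. Ghazi, X. Hu, R. Kumar, P. Manurangsi. On differentially private sampling from Gaussian and product distributions. NeurIPS, 2023.

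[Hub64] P. Huber. Robust estimation of a location parameter. *Ann. Math. Statist.*, 35(1), 1964.

[IKM25] V. Iverson, G. Kamath, A. Mouzakis. Optimal differentially private sampling of unbounded Gaussians. COLT, 2025.

[MOO10] E. Mossel, R. O'Donnell, K. Oleszkiewicz. Noise stability of functions with low influences: Invariance and optimality. *Ann. of Math.*, 171(1), 2010.

[Nus96] M. Nussbaum. Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.*, 24(6), 1996.

[RSSS21] S. Raskhodnikova, S. Sivakumar, A. Smith, M. Swanberg. Differentially private sampling from distributions. NeurIPS, 2021. Full version: arXiv:2211.08193.

[RT12] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.

[Sin67] R. Sinkhorn. Diagonal equivalence to matrices with prescribed row and column sums. *Amer. Math. Monthly*, 74(4), 1967.

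[YB99] Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 27(5), 1999.

[ZYE26] R. Zare Moayedi, M. H. Yassaee, J. B. Ebrahimi. Optimal private Gaussian multi-sampling. arXiv:2611.30146, 2026.

## Appendix

### A Two Elementary Inequalities

**Claim A.1.** *For $p\ge1$ and $|v|\le\frac12$, we have $(1+v)^{-p}\le\cosh(4pv)-pv$.*

*Proof.* The two sides have the same value and derivative at $v=0$. Their second derivatives satisfy $p(p+1)(1+v)^{-p-2}\le8p^2e^{2p|v|}\le16p^2\cosh(4pv)$. ∎

**Claim A.2.** *For an integer-valued random variable $R$ and $L>0$, we have $\mathsf H(R)\le\ln(1+2L)+\mathbb E|R|/L$.*

*Proof.* The KL divergence of the law of $R$ from the distribution proportional to $e^{-|z|/L}$ is nonnegative, and $\sum_{z\in\mathbb Z}e^{-|z|/L}\le1+2L$. ∎

### B Proof of Lemma 6.1

Let $a_1,\dots,a_{d'}$ be the eigenvalues of $A_s$. They satisfy $\sum_ja_j=0$ and $\sum_ja_j^2\le t^2$.

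*Item 1.* In the three cases, $1+\chi^2(R_s\|\mu_0)$ equals, respectively,
$$(1+t^2/d')^{d'},\qquad e^{t^2},\qquad\prod_j\Big(1+\frac{a_j^2}{1+2a_j}\Big)^{1/2}.$$
Each is at most $e^{t^2}\le1+2t^2$.

*Item 2.* In the first two cases, the affinity of $R_s$ and $R_{s'}$ equals $(1-t^2/L)^{\Delta/2}$ and $e^{-t^2\Delta/(2L)}$, respectively. In the third, let $\Theta=I+\frac12(A_s+A_{s'})$ and $E=\frac12\Theta^{-1/2}(A_s-A_{s'})\Theta^{-1/2}$. The affinity is $\det(I-E^2)^{1/4}\le e^{-\|E\|_F^2/4}$. Since $\Theta\preceq\frac54I$ and $d'^2\le4L$,
$$\|E\|_F^2\ge\frac{16}{25}\cdot\frac{2\Delta t^2}{d'^2}\ge\frac{8t^2\Delta}{25L}.$$
So in all cases, the affinity is at most $e^{-x}$ for $x=2t^2\Delta/(25L)\le1$. The total variation distance is at least $1-e^{-x}\ge x/2$.

*Item 3.* Let $\lambda=1/(4t)$. We use that $-\ln(1+u)\le-u+u^2$ for $|u|\le\frac12$. In the first case, $r_s$ is a product of $d'$ independent factors $1\pm t/\sqrt{d'}$ with uniform signs, so the expectation is at most $e^{\lambda t^2+\lambda^2t^2/2}$. In the second, it equals $e^{(\lambda+\lambda^2)t^2/2}$. In the third, it equals
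$$\prod_j(1+a_j)^{-\lambda/2}(1-\lambda a_j)^{-1/2}\le e^{(\lambda+\lambda^2)t^2/2}.$$
All three bounds are at most $e^{1/8}\le2$. ∎
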